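\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}
\def\*#1{\mathbf{#1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Necessity of Symmetric Mixing for the Convergence and Second Order Guarantees of NEAR-DGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of $n$ nodes that minimize a sum of smooth nonconvex functions with NEAR-DGD, which alternates one local gradient step with $t$ consensus rounds. Its known convergence and saddle avoidance guarantees require a symmetric consensus matrix. We determine what remains of them on directed networks. Let $\*W$ be nonsingular, doubly stochastic and contractive on disagreements. We prove that the method converges on every analytic, coercive problem with Lipschitz gradients, for all sufficiently small steplengths, if and only if $\*W^t$ is symmetric. The same condition characterizes its second order guarantees. Without symmetry, the negative curvature at an attracting point can grow with the dimension $p$. For small steplength $\alpha$ and large $p$, its worst case value is asymptotically $\frac{2}{\pi}\kappa\alpha\delta^2\log p$, as long as this stays below $L-\sqrt n\,\delta$. Here $L$ is the smoothness constant, $\delta^2$ bounds the variance of the local Hessians, and $\kappa$ is an explicit measure of asymmetry. In particular, for every nonsymmetric $\*W^t$ and small $\alpha L$, there are quadratics of dimension exponential in $1/(\alpha L)$ on which the method converges from every initial point to a saddle with curvature almost $-L$. On long directed rings, two dimensions suffice for curvature $-L/40$.
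\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}
\label{eq:prob}
\min_{x\in\R^p} f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where the smooth, possibly nonconvex function $f_i$ is known only to node $i$ of a network. Each node keeps an estimate $x_i$ of the solution, and links may carry messages in one direction only.

Distributed Gradient Descent (DGD)~\cite{nedic} combines local gradient steps with weighted averaging. NEAR-DGD~\cite{berahas} performs $t$ averaging rounds per gradient step, so that communication can be traded for accuracy. With symmetric weights, both methods descend a Lyapunov function. Zeng and Yin~\cite{zeng} used this to prove convergence of DGD on nonconvex problems, and Daneshmand, Scutari and Kungurtsev~\cite{daneshmand} obtained second order guarantees. Our starting point is the work of Iakovidou and Wei~\cite{iw}. For symmetric positive definite weights and a coercive objective with $L$-Lipschitz gradient, they proved under a Kurdyka-\L ojasiewicz assumption that NEAR-DGD converges to a critical point of its Lyapunov function. For steplength $\alpha<1/L$, this point is almost surely not a strict saddle. Their steplength condition involves neither the network nor the dimension.

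On directed networks, second order results are available for methods that track gradients~\cite{daneshmand}. Other decentralized results rely on noise in the updates~\cite{tatarenko,vlaski}. To our knowledge, it has not been settled whether the plain deterministic iteration retains the guarantees of~\cite{iw}. The divergence examples of~\cite{hong} do not address this question, since their local gradients are not Lipschitz. Charles and Rush~\cite{charles} found non-gradient behavior in federated learning, but it is caused by multiple local steps.

One might expect symmetry to be only a convenience of the proof. When $\alpha$ is small or $t$ is large, the average iterate performs gradient descent on $f/n$ up to a small error, whether or not the weights are symmetric. We show that this error can change the long run behavior completely.

\subsection{Contributions}
For every consensus matrix $\*W$ satisfying Assumption~\ref{as:W}, we show that the convergence and second order guarantees of NEAR-DGD hold if and only if $\*W^t$ is symmetric (Theorem~\ref{thm:iff}). The following results describe what happens when it is not.
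\begin{enumerate}
\item We find the best second order guarantee for the limits of the method, with a sharp leading constant as $\alpha L\to0$ and $p\to\infty$ (Theorem~\ref{thm:log}). It deteriorates like $\log p$. For small $\alpha L$ and $p\geq e^{C/(\alpha L)}$, a saddle can attract all initial points even though every node sees curvature close to $-L$ in the same direction (Corollary~\ref{cor:saddle}). A dimension exponential in $1/(\alpha L)$ is necessary for this.
\item A single strict saddle problem on $\R^6$ defeats every $t$ with $\*W^t$ nonsymmetric, for all but countably many small steplengths. From an open set of initial points, the iterates rotate forever near a circle of strict saddles (Theorem~\ref{thm:circle}). We give no lower bound on the size of this set.
\item If coercivity and the global Lipschitz condition are dropped, the average iterate can be made to follow any suitably bounded vector field, with $f$ a convex quadratic (Theorem~\ref{thm:univ}).
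\item On a directed ring with $n\geq 2\pi t/(\alpha L)$ and $\alpha L$ below an absolute constant, a saddle in $\R^2$ can attract all initial points with uniformly bounded transients (Theorem~\ref{thm:ring}).
\end{enumerate}

Several ideas come from other fields. Skew-symmetric terms can stabilize unstable linear systems~\cite{crauel}, and nonreciprocal coupling can produce rotating states~\cite{fruchart}. The logarithm originates in the perturbation theory of Hermitian matrices~\cite{kahan,schonhage,mathias}. Our main step is to realize its worst case exactly inside NEAR-DGD, on an arbitrary nonsymmetric network, although all the local Hessians are symmetric.

\subsection{Notation}
A prime denotes the transpose, an asterisk the conjugate transpose, and $\iota=\sqrt{-1}$. Norms are Euclidean or spectral, and logarithms are natural. The vector $\*x$ stacks $x_1,\dots,x_n$. Their average is $\bar x$, and $\tilde{\*x}=\*x-1_n\otimes\bar x$ is the disagreement. For a square matrix $A$ we set $A_s=(A+A^*)/2$ and $A_a=(A-A^*)/2$. The smallest eigenvalue of a symmetric matrix is $\lambda_1(\cdot)$. A strict saddle is a critical point whose Hessian has a negative eigenvalue. A function has the strict saddle property if each of its critical points is a strict saddle or a local minimizer.

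\subsection{Organization}
Section~\ref{sec:method} gives the assumptions and the method. Section~\ref{sec:analysis} contains the analysis for general networks. Section~\ref{sec:ring} treats the directed ring, and Section~\ref{sec:conclusion} concludes.

\section{The NEAR-DGD method}
\label{sec:method}
Let $\*f(\*x)=\sum_i f_i(x_i)$. The first assumption below holds throughout, and the second holds everywhere except in Theorem~\ref{thm:univ}.

\begin{assum}\textbf{(Consensus matrix)}
\label{as:W}
The matrix $\*W\in\R^{n\times n}$ is doubly stochastic and nonsingular, and $\beta:=\|\*W-1_n1_n'/n\|<1$.
\end{assum}
This holds for any doubly stochastic weights on a strongly connected digraph with $w_{ii}>1/2$ for all $i$.

\begin{assum}\textbf{(Smoothness)}
\label{as:L}
Each $f_i$ is $\mathcal C^2$, and $\|\nabla^2f_i(x)\|\leq L$ for all $x$.
\end{assum}
We call a problem \emph{regular} if, in addition, every $f_i$ is real analytic and coercive. We measure curvature by the average Hessian
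\begin{equation*}
\bar H(\*x)=\frac1n\sum_{i=1}^n\nabla^2f_i(x_i),
\end{equation*}
which equals $\nabla^2f(\bar x)/n$ at consensus. The \emph{Hessian variance} at $\*x$ is $\|\frac1n\sum_i(\nabla^2f_i(x_i)-\bar H(\*x))^2\|$. It never exceeds $L^2$.

Write $\*P=\*W^t$ and $\*Z^t=\*P\otimes I_p$. From an initial point $\*y_0$, the method NEAR-DGD$^t$ computes
\begin{equation}
\label{eq:near}
\*x_k=\*Z^t\*y_k,\qquad \*y_{k+1}=\*x_k-\alpha\nabla\*f(\*x_k).
\end{equation}
Since $\*Z^t$ is invertible, open sets and null sets of initial points may be described through either $\*y_0$ or $\*x_0$. The map $\*x_k\mapsto\*x_{k+1}$ has Jacobian
\begin{equation*}
\*J(\*x)=\*Z^t\left(I-\alpha\nabla^2\*f(\*x)\right).
\end{equation*}

\begin{defi}\textbf{(Network constants)}
Let $\*E=\*P-1_n1_n'/n$ and $\*G=(I-\*E)^{-1}\*E$. Define
\begin{equation*}
\kappa=\|\*G_a\|,\qquad g=\|\*G\|,\qquad \chi=\|(I-\*E)^{-1}\|.
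\end{equation*}
\end{defi}
We have $\kappa\leq g\leq\beta^t\chi$ and $1\leq\chi\leq(1-\beta^t)^{-1}$. Since $I+\*G=(I-\*E)^{-1}$, the constant $\kappa$ vanishes exactly when $\*W^t$ is symmetric. If $\kappa>0$, the canonical form of the skew-symmetric matrix $\*G_a$ provides orthonormal vectors $a,b\in\R^n$ with
\begin{equation}
\label{eq:ab}
a'1_n=b'1_n=0,\qquad a'\*G_ab=\kappa.
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}
We use two published results.
\begin{itemize}
\item[(F1)] \cite[Theorem 2.9]{attouch} Let $\Psi$ be real analytic and $\{w_j\}$ bounded. Suppose that $\Psi(w_{j+1})\leq\Psi(w_j)-c_1\|w_{j+1}-w_j\|^2$ and $\|\nabla\Psi(w_{j+1})\|\leq c_2\|w_{j+1}-w_j\|$ for some $c_1,c_2>0$ and all $j$. Then $\{w_j\}$ converges.
\item[(F2)] \cite[Theorem 2]{lee} Consider a $\mathcal C^1$ self-map of Euclidean space with everywhere nonsingular Jacobian. The initial points whose orbits converge to a fixed point where the Jacobian has spectral radius greater than $1$ form a null set.
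\end{itemize}
Result (F2) applies to~\eqref{eq:near} whenever $\alpha L<1$.

\subsection{Convergence to critical points}
We begin with sufficiency. The positive definite case is due to~\cite{iw}. A symmetric $\*W^t$ may also have negative eigenvalues, and to cover them we borrow the two-step energy of parallel neural networks~\cite{marcus}.

\begin{thm}\textbf{(Symmetric mixing)}
\label{thm:sym}
Let $\*W^t$ be symmetric, the problem regular and $\alpha L<1-\beta^t$. Then $\{\*x_k\}$ converges from every initial point. For almost every initial point, its limit satisfies
\begin{equation*}
\lambda_1(\bar H(\*x^\infty))\geq-\frac{\alpha L^2}{1-\alpha L}.
\end{equation*}
If $\*W^t$ is positive definite, the right side can be replaced by $0$.
\end{thm}

\begin{proof}
The Hessian of $\phi(\*x)=\frac12\|\*x\|^2-\alpha\*f(\*x)$ has eigenvalues in $[1-\alpha L,1+\alpha L]$. Its convex conjugate $\phi^c$ is therefore analytic and $\frac12$-strongly convex, and~\eqref{eq:near} reads $\nabla\phi^c(\*y_{k+1})=\*Z^t\*y_k$. Define
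\begin{equation*}
\Psi(\*u,\*v)=\phi^c(\*u)+\phi^c(\*v)-\*u'\*Z^t\*v=\Psi(\*v,\*u).
\end{equation*}
From $\phi^c(\*u)\geq\|\*u\|^2-\phi(\*u)$ we get $\Psi(\*u,\*v)\geq\alpha\*f(\*u)+\alpha\*f(\*v)$, so $\Psi$ is coercive. Since $\*y_{k+2}$ minimizes $\Psi(\cdot,\*y_{k+1})$,
\begin{align*}
\Psi(\*y_{k+1},\*y_{k+2})&\leq\Psi(\*y_k,\*y_{k+1})-\tfrac14\|\*y_{k+2}-\*y_k\|^2,\\
\nabla\Psi(\*y_{k+1},\*y_{k+2})&=\left(\*Z^t(\*y_k-\*y_{k+2}),\,0\right).
\end{align*}
Thus (F1) applies to $w_j=(\*y_{2j},\*y_{2j+1})$, and the even and odd subsequences of $\{\*x_k\}$ converge. The difference $\*d$ of their limits satisfies $\*d=-\*Z^t\*S\*d$, where $\*S$ is the average of $\nabla^2\phi$ over the segment joining them. The matrix $\*Z^t\*S$ is similar to $\*S^{1/2}\*Z^t\*S^{1/2}\succeq-\beta^t(1+\alpha L)I\succ-I$. Hence $\*d=0$.

Now let $\*S=I-\alpha\nabla^2\*f(\*x^\infty)$. By (F2), for almost every initial point we have $\*S^{1/2}\*Z^t\*S^{1/2}\preceq I$. Consequently
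\begin{equation*}
\*Z^t\preceq\*S^{-1}\preceq I+\alpha\nabla^2\*f(\*x^\infty)+\frac{\alpha^2L^2}{1-\alpha L}I.
\end{equation*}
Testing on vectors $1_n\otimes v$ gives the bound. If $\*Z^t\succ0$, then $\*S\preceq\*Z^{-t}$, and the same test gives $\bar H(\*x^\infty)\succeq0$.
\end{proof}

Both conclusions fail without symmetry. In the next construction, asymmetry turns the iterates around a circle of saddles. At each point of the circle at least one of two coordinates is unstable, but both coordinates contract over a full turn.

\begin{thm}\textbf{(An attracting circle)}
\label{thm:circle}
There are a function $h:\R^6\to\R$ with the strict saddle property and a constant $\alpha_0>0$ for which the following holds. For every $\*W$, there are a regular problem with $f=nh$ and $L\leq1/\alpha_0$, and a countable set $\mathcal N$, such that whenever $\*W^t$ is nonsymmetric and $\alpha\in(0,\alpha_0)\setminus\mathcal N$, NEAR-DGD$^t$ fails to converge from a nonempty open set of initial points. Every accumulation point $\*x$ of these trajectories satisfies
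\begin{equation*}
\lambda_1(\bar H(\*x))\leq-\tfrac15,\qquad \lambda_1(\nabla^2h(\bar x))\leq-\tfrac14 .
\end{equation*}
\end{thm}

\begin{proof}
\emph{Step 1: the problem.} Write $x=(z,\xi,u)\in\CC\times\CC\times\R^2$ with $u=(u_+,u_-)$. Set
\begin{equation*}
\rho(z)=\frac{(|z|^2-1)^2}{4(1+|z|^2)},\qquad m(z)=\frac{2\re z}{1+|z|^2},\qquad q_\pm(z)=m(z)^2\pm m(z)-\frac14 .
\end{equation*}
With $\omega(x)=\|u\|^4/(1+\|x\|^2)^3$ and an affine function $\ell$, define
\begin{equation*}
h(x)=\rho(z)+\frac{|\xi|^2}2+\sum_\pm\frac{q_\pm(z)u_\pm^2+u_\pm^4}{2(1+u_\pm^2)}+\ell(x)\omega(x).
\end{equation*}
Where $u=0$, the Hessian in $u$ is $\diag(q_+(z),q_-(z))$. Since $|m|\leq1$,
\begin{equation}
\label{eq:neg}
\min\{q_+(z),q_-(z)\}=m(z)^2-|m(z)|-\tfrac14\leq-\tfrac14\quad\text{for all }z.
\end{equation}
Where $u\neq0$, the linear map $\ell\mapsto\nabla(\ell\omega)(x)$ is onto. By the parametric form of Sard's theorem, we can fix $\ell$ so that all critical points with $u\neq0$ are nondegenerate. Then $h$ has the strict saddle property.

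For $c\in\CC^n$ with $\sum_ic_i=0$ and $\|c\|\leq1/2$, let $f_i(x)=h(x)-\re(\xi^*c_iz)$. Each $f_i$ is a positive definite quadratic plus a bounded analytic function with bounded Hessian. The problem is thus regular, with an absolute constant $L$, and $f=nh$. Put $\alpha_0=\min\{1/2,1/L\}$.

\emph{Step 2: a rotating solution.} In this step, the constants in $O(\cdot)$ depend only on $n$ and $\beta$. The subspace $\*u=0$ is invariant, and on it the iteration is
\begin{equation*}
\*z^+=\*P\left(z_i-\alpha\nabla\rho(z_i)+\alpha c_i^*\xi_i\right)_i,\qquad
\boldsymbol\xi^+=\*P\left((1-\alpha)\xi_i+\alpha c_iz_i\right)_i .
\end{equation*}
This map commutes with multiplication by $e^{\iota\theta}$. Near the consensus circle $|z|=1$, $\xi=0$, write the state uniquely as $e^{\iota\theta}((1_n,0)+w)$, where $w=(w^z,w^\xi)$ lies in the real subspace $\mathcal W=\{w:\sum_i\im w^z_i=0\}$.

Since $\nabla\rho(1+s)=\re s+O(|s|^2)$, the image of $(1_n,0)+w$ is $(1_n,0)+\mathcal Aw+\alpha N(w,c)$, where
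\begin{gather}
\mathcal Aw=\left(\*P((1-\alpha)\re w^z+\iota\im w^z),\ (1-\alpha)\*Pw^\xi\right),\nonumber\\
N=O(\|w\|^2+\|c\|),\qquad D_wN=O(\|w\|+\|c\|).\label{eq:N}
\end{gather}
The operator $\mathcal A$ preserves $\mathcal W$, and its norm there is at most $\max\{1-\alpha,\beta\}\leq1-\alpha(1-\beta)$. The increment of $\theta$ is
\begin{equation}
\label{eq:phase}
\varphi(w,c)=\arg\left(1+(1-\alpha)\bar w^z+\alpha\bar N^z\right).
\end{equation}
As $\bar w^z$ is real, $\varphi/\alpha$ obeys the bounds~\eqref{eq:N}. After multiplying the image by $e^{-\iota\varphi}$, we obtain $w^+=\mathcal Aw+\alpha\hat N$, where $\hat N$ also obeys~\eqref{eq:N}.

Choose a small ball about $0$ in $\mathcal W$, and then a small $c_0>0$, both independent of $\alpha$ and $t$. For $\|c\|<c_0$, the map $w\mapsto w^+$ sends the ball into itself and contracts with factor $1-\alpha(1-\beta)/2$. Its fixed point satisfies $w_\star=O(\|c\|)$. By the implicit function theorem, $w_\star$ and $\Omega_t(c,\alpha):=\varphi(w_\star,c)$ are real analytic in $(c,\alpha)$. The iteration rotates the circle
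\begin{equation*}
\Gamma=\{e^{\iota\theta}((1_n,0)+w_\star):\theta\in\R\}\times\{\*u=0\}
\end{equation*}
by the angle $\Omega_t$. We reduce $c_0$, again independently of $\alpha$ and $t$, so that $|\Omega_t|<\pi$ and
\begin{equation}
\label{eq:close}
|q_\pm(e^{\iota\theta}(1+w^z_{\star,i}))-q_\pm(e^{\iota\theta})|\leq\tfrac1{20}\quad\text{for all }i,\theta .
\end{equation}

\emph{Step 3: the angle is nonzero.} Fix $\alpha$ and $t$. Expanding the fixed point equation in $c$ gives
\begin{equation*}
w^z_\star=O(\|c\|^2),\qquad w_\star^\xi=\*Rc+O(\|c\|^2),\qquad \*R=\alpha(I-(1-\alpha)\*P)^{-1}\*P .
\end{equation*}
Substitution in~\eqref{eq:phase} yields
\begin{equation*}
\Omega_t(c,\alpha)=\frac\alpha n\im(c^*\*Rc)+O(\|c\|^3)=\frac{2\alpha}n(\re c)'\*R_a(\im c)+O(\|c\|^3).
\end{equation*}
Suppose that $\*P$ is nonsymmetric. Then so is $\*R$, because $\alpha\*R^{-1}=\*P^{-1}-(1-\alpha)I$. Also $\*R_a1_n=0$, so the quadratic term does not vanish identically on $\sum_ic_i=0$. Hence $\Omega_t(\cdot,\alpha_0/2)$ vanishes only on a null set. Fix $c$ outside these null sets for all such $t$. Each $\Omega_t(c,\cdot)$ is then a nonzero analytic function on $(0,\alpha_0)$. Let $\mathcal N$ be the countable union of their zero sets.

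\emph{Step 4: the circle attracts.} Fix $\alpha\notin\mathcal N$ and $t$ with $\*P$ nonsymmetric. Let $d=\|w-w_\star\|+\|\*u_+\|+\|\*u_-\|$. The variable $u$ enters the gradients in $z$ and $\xi$ only at second order. Therefore, near $\Gamma$,
\begin{align*}
\theta^+&=\theta+\Omega_t+O(d),\\
\|w^+-w_\star\|&\leq(1-\alpha(1-\beta)/2)\|w-w_\star\|+O(d^2),\\
\|\*u_\pm^+\|&\leq\exp\left(-\alpha q_\pm(e^{\iota\theta})+\alpha/20\right)\|\*u_\pm\|+O(d^2).
\end{align*}
The last line uses $\|\*P\|=1$, $0\leq1-\alpha q_\pm\leq e^{-\alpha q_\pm}$ and~\eqref{eq:close}.

Now $q_\pm(e^{\iota\theta})=\frac14\pm\cos\theta+\frac12\cos2\theta$ and $0<|\Omega_t|<\pi$. Summing geometric series gives
\begin{equation*}
\sum_{k=0}^{K-1}q_\pm(e^{\iota(\theta+k\Omega_t)})=K/4+O(1),
\end{equation*}
uniformly in $\theta$ and $K$. For a sufficiently large fixed $K$, it follows that $d_K\leq d_0/4+O(d_0^2)$. So $\Gamma$ attracts an open neighborhood of itself. These trajectories do not converge, since $\Gamma$ contains no fixed point. The curvature bounds follow from~\eqref{eq:neg} and~\eqref{eq:close}.
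\end{proof}

Rotation is only one possibility. The next construction adapts the universal connection of Narasimhan and Ramanan~\cite{narasimhan}. Its local functions are not coercive, and their gradients are Lipschitz only on sets where the variable $\xi$ is bounded.

\begin{thm}\textbf{(Arbitrary drift)}
\label{thm:univ}
Let $\*W^t$ be nonsymmetric. Let $v:\R^m\to[-\frac12,\frac12]^m$ be $\mathcal C^2$ with bounded first and second derivatives. There are functions $f_i(\theta,\xi)\geq0$ on $\R^m\times\CC^{2m}$, with $f=\frac n2\|\xi\|^2+\mathrm{const}$, and a constant $C$ such that, for every $\alpha\in(0,1]$ and every initial point,
\begin{equation*}
\limsup_{k\to\infty}\left\|\frac{\bar\theta_{k+1}-\bar\theta_k}{\kappa\alpha^2}-v(\bar\theta_k)\right\|\leq C\alpha .
\end{equation*}
\end{thm}

\begin{proof}
Let $\psi(\theta)$ have the $2m$ entries $\sqrt{(1\pm v_j(\theta))/(2m)}\,e^{\pm\iota\theta_j}$. Then $\|\psi\|=1$ and $(D\psi)^*\psi=-\iota v/m$. With $a,b$ from~\eqref{eq:ab}, take $c=\sqrt{nm/2}\,(a+\iota b)$ and $f_i=\frac12\|\xi-c_i\psi(\theta)\|^2$. Then $f$ has the stated form, $\im(c^*\*Gc)=nm\kappa$, and
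\begin{equation*}
\nabla_\xi f_i=\xi-c_i\psi(\theta),\qquad \nabla_\theta f_i=-\re\left(c_i^*D\psi(\theta)^*\xi\right).
\end{equation*}
The following bounds hold for all large $k$, with constants independent of $\alpha$ and the initial point. The $\xi$ update gives $\limsup_k\|\boldsymbol\xi_k\|\leq\|c\|$. The gradients are therefore $O(1)$, and the disagreements are $O(\alpha)$. Since $\sum_ic_i=0$, we have $\bar\xi_{k+1}=(1-\alpha)\bar\xi_k+O(\alpha^2)$. Hence $\boldsymbol\xi_k=O(\alpha)$ and $\bar\theta_{k+1}-\bar\theta_k=O(\alpha^2)$.

Put $\*e_k=\tilde{\boldsymbol\xi}_k-\alpha(\*Gc)\otimes\psi(\bar\theta_k)$. The identity $\*G=\*E+\*E\*G$ gives $\*e_{k+1}=(\*E\otimes I)\*e_k+O(\alpha^2)$, so $\*e_k=O(\alpha^2)$. Averaging the $\theta$ update and using $\sum_ic_i=0$ once more, we obtain
\begin{equation*}
\bar\theta_{k+1}-\bar\theta_k=\frac{\alpha^2}n\re\left((c^*\*Gc)\,D\psi(\bar\theta_k)^*\psi(\bar\theta_k)\right)+O(\alpha^3)=\kappa\alpha^2v(\bar\theta_k)+O(\alpha^3).\qedhere
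\end{equation*}
\end{proof}

\subsection{Second order guarantees}
We now ask how negative the curvature can be when NEAR-DGD$^t$ does converge. We first separate the average from the disagreement by a standard Riccati transformation (see~\cite{stewart}). It is essential that the estimates do not depend on $p$.

\begin{lem}\textbf{(Reduction)}
\label{lem:red}
Let $H_1,\dots,H_n$ be symmetric $p\times p$ matrices with $\|H_i\|\leq L$ and average $\bar H$. Put $B_i=H_i-\bar H$, and suppose that $\|\frac1n\sum_iB_i^2\|\leq\delta^2\leq L^2$ and $\eta:=\alpha L\chi\leq1/6$. There is a real matrix $T$, depending continuously on the $H_i$, such that
\begin{equation}
\label{eq:T}
\|T\|\leq2g\delta^2,\qquad \|T_a-T^0\|\leq6\eta g\delta^2,\qquad T^0:=\frac1n\sum_{i,j}(\*G_a)_{ij}B_iB_j ,
\end{equation}
where $\|T^0\|\leq\kappa\delta^2$. The eigenvalues of $\*Z^t(I-\alpha\diag(H_1,\dots,H_n))$ are those of $I-\alpha(\bar H-\alpha T)$, together with eigenvalues of modulus at most $\beta^t+2\alpha L$.
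\end{lem}

\begin{proof}
Identify the consensus subspace with $\R^p$ through $v\mapsto1_n\otimes v/\sqrt n$. Let $E$ and $G$ be the restrictions of $\*E\otimes I_p$ and $\*G\otimes I_p$ to its orthogonal complement. In this splitting,
\begin{equation*}
\*Z^t=\begin{pmatrix}I&0\\0&E\end{pmatrix},\qquad
\diag(H_1,\dots,H_n)=\begin{pmatrix}\bar H&B'\\B&H_\perp\end{pmatrix},
\end{equation*}
where $Bv=(B_iv/\sqrt n)_i$ and $\|B\|\leq\delta$. The graph $\{(v,Xv)\}$ is invariant under the iteration matrix exactly when
\begin{equation}
\label{eq:ric}
X=-\alpha GB+\alpha(I-E)^{-1}\left(X\bar H+XB'X-EH_\perp X\right).
\end{equation}
Let $r=2\alpha g\delta\leq1/3$. On the ball $\|X\|\leq r$, the last term of~\eqref{eq:ric} has norm at most $\eta(2+r)r\leq3\eta r\leq r/2$. Its Lipschitz constant is at most $\eta(2+2r)\leq1/2$. So~\eqref{eq:ric} has a unique solution in the ball, continuous in the data, and $\|X+\alpha GB\|\leq6\eta\alpha g\delta$.

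Set $T=-B'X/\alpha$. Since $(B'GB)_a=B'G_aB=T^0$, the norm bounds follow. In the coordinates $(v,d-Xv)$, where $d$ is the disagreement, the iteration matrix is block triangular. Its diagonal blocks are $I-\alpha(\bar H-\alpha T)$ and $E(I-\alpha H_\perp)+\alpha XB'$. The second has norm at most $\beta^t+2\alpha L$.
\end{proof}

The reduced matrix $\bar H-\alpha T$ is close to the symmetric matrix $\bar H$. This places each of its eigenvalues near the spectrum of $\bar H$, but it does not force any of them to be near $\lambda_1(\bar H)$. The possible shift is governed by the map
\begin{equation*}
\mS(Y)_{jk}=\sgn(j-k)\,Y_{jk},
\end{equation*}
which sends skew-Hermitian matrices to Hermitian ones. The next lemma is classical~\cite{kahan,schonhage,mathias}. We prove it to fix the constants.

\begin{lem}\textbf{(Triangular truncation)}
\label{lem:trunc}
Let $\tau_p=\frac2\pi(\log p+2)$.
\begin{enumerate}
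\item[$i$)] $\|\mS(Y)\|\leq\tau_p\|Y\|$ for all $Y\in\CC^{p\times p}$.
\item[$ii$)] If all eigenvalues of $A\in\R^{p\times p}$ have nonnegative real part, then $A_s\succeq-\tau_p\|A_a\|I$.
\item[$iii$)] There is a real skew-symmetric $Y$ with $\|Y\|\leq1$ and $v'\mS(Y)v\geq\frac2\pi(\log p-1)$, where $v=1_p/\sqrt p$.
\end{enumerate}
\end{lem}

\begin{proof}
$i$) Let $\theta_l=(2l-1)\pi/p$ for $l=1,\dots,p$. For $0<m<p$ we have $\sum_l\cos m\theta_l=0$ and $\cot(\theta/2)\sin m\theta=1+2\sum_{j=1}^{m-1}\cos j\theta+\cos m\theta$. Together with the symmetry $\theta\mapsto2\pi-\theta$, these give
\begin{equation*}
\sgn(m)=\frac1{\iota p}\sum_{l=1}^p\cot(\theta_l/2)e^{\iota m\theta_l},\qquad|m|<p .
\end{equation*}
Thus $\mS(Y)=\frac1{\iota p}\sum_l\cot(\theta_l/2)U_lYU_l^*$ with the unitary matrices $U_l=\diag(e^{\iota j\theta_l})_j$. Finally,
\begin{equation*}
\frac1p\sum_l|\cot(\theta_l/2)|\leq\frac4\pi\sum_{l\leq p/2}\frac1{2l-1}\leq\tau_p .
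\end{equation*}

$ii$) By Schur's theorem, $A$ is lower triangular in some orthonormal basis of $\CC^p$. In that basis $A_s=\diag(\re A_{jj})+\mS(A_a)$. The first term is positive semidefinite, and $i$) bounds the second.

$iii$) Let $Y_{jk}=2/(\pi(j-k))$ when $j-k$ is odd, and $Y_{jk}=0$ otherwise. This is a Toeplitz matrix with symbol $\iota\sgn\theta$ on $(-\pi,\pi)$, so $\|Y\|\leq1$. Moreover,
\begin{equation*}
v'\mS(Y)v=\frac4\pi\sum_{\substack{0<m<p\\ m\text{ odd}}}\left(\frac1m-\frac1p\right)\geq\frac4\pi\left(\frac{\log p}2-\frac12\right).\qedhere
\end{equation*}
\end{proof}

We can now state the main quantitative result.

\begin{thm}\textbf{(The sharp second order guarantee)}
\label{thm:log}
Let $0<\delta\leq L$ and $\eta=\alpha L\chi\leq1/6$, and define
\begin{equation*}
\Lambda_\pm=\alpha\delta^2\left(\frac2\pi\kappa\log p\pm g\,(6+4\eta\log p)\right).
\end{equation*}
\begin{enumerate}
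\item[$i$)] For every problem satisfying Assumption~\ref{as:L} and almost every initial point, if $\{\*x_k\}$ converges to a point $\*x^\infty$ with Hessian variance at most $\delta^2$, then $\lambda_1(\bar H(\*x^\infty))\geq-\Lambda_+$.
\item[$ii$)] Suppose that $\*W^t$ is nonsymmetric, $\alpha L\leq(1-\beta^t)/6$ and $\Lambda_++\sqrt n\,\delta\leq L$. There are quadratics $f_i(x)=\frac12x'H_ix$ on $\R^p$, with $\|H_i\|\leq L$, $\|H_i-\bar H\|\leq\sqrt n\,\delta$ and Hessian variance at most $\delta^2$, such that $\lambda_1(\bar H)\leq-\Lambda_-$ and $\{\*x_k\}$ converges linearly to $0$ from every initial point.
\end{enumerate}
For fixed nonsymmetric $\*W^t$, the ratio $\Lambda_-/\Lambda_+$ tends to $1$ as $\alpha L\to0$ and $p\to\infty$.
\end{thm}

\begin{proof}
Using $\kappa\leq g$ and $\eta\leq1/6$, we have
\begin{equation}
\label{eq:consts}
\alpha\delta^2\left(3g+\tau_p(\kappa+6\eta g)\right)\leq\Lambda_+,\qquad
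\alpha\delta^2\left(\tfrac2\pi\kappa(\log p-1)-3g-6\eta g\tau_p\right)\geq\Lambda_- .
\end{equation}

$i$) By (F2), we may assume that $\*J(\*x^\infty)$ has spectral radius at most $1$. Apply Lemma~\ref{lem:red} to the Hessians at $\*x^\infty$ and put $A=\bar H-\alpha T$. Each eigenvalue $\nu$ of $A$ satisfies $|1-\alpha\nu|\leq1$, so $\re\nu\geq0$. By Lemma~\ref{lem:trunc}, \eqref{eq:T} and~\eqref{eq:consts},
\begin{equation*}
\bar H=A_s+\alpha T_s\succeq-\alpha\left(\tau_p\|T_a\|+\|T\|\right)I\succeq-\Lambda_+I .
\end{equation*}

$ii$) We first choose the deviations $B_i$. Let $Y$ and $v$ be as in Lemma~\ref{lem:trunc}, and set
\begin{equation*}
\sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation*}
In a suitable real orthonormal basis, $Y$ is a direct sum of blocks $y_l\sigma_1\sigma_2$ with $y_l\in[0,1]$, and one scalar zero block if $p$ is odd. In that basis, let $B_i$ have the corresponding blocks
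\begin{equation*}
\delta\sqrt{ny_l/2}\;(a_i\sigma_1+b_i\sigma_2),
\end{equation*}
and the same zero block, where $a,b$ satisfy~\eqref{eq:ab}. The $B_i$ are symmetric, sum to zero and have norm at most $\sqrt n\,\delta$. Since $\sigma_1^2=\sigma_2^2=I$ and $\sigma_1\sigma_2=-\sigma_2\sigma_1$, the blocks of $\frac1n\sum_iB_i^2$ are $\delta^2y_lI$. The blocks of $T^0$ are
\begin{equation*}
\frac{\delta^2y_l}2\left((a'\*G_ab)\sigma_1\sigma_2+(b'\*G_aa)\sigma_2\sigma_1\right)=\kappa\delta^2y_l\sigma_1\sigma_2 .
\end{equation*}
So the variance is at most $\delta^2$ and $T^0=\kappa\delta^2Y$. We now return to the original basis.

Next we choose the average $\bar H$. Eigenvalues of nonnormal matrices are too sensitive for a first order approximation to suffice, so we make the reduced matrix exactly triangular. Let $\mathcal K$ be the compact convex set of symmetric matrices of norm at most $\Lambda_+$. For $\bar H\in\mathcal K$, the matrices $H_i=\bar H+B_i$ satisfy the hypotheses of Lemma~\ref{lem:red}. Write $T(\bar H)$ for the resulting matrix, put $\mu=\alpha g\delta^2>0$, and define
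\begin{equation*}
\Theta(\bar H)=\mu I+\alpha T(\bar H)_s-\alpha\mS\left(T(\bar H)_a\right).
\end{equation*}
This map is continuous. By Lemma~\ref{lem:trunc}, \eqref{eq:T} and~\eqref{eq:consts}, it sends $\mathcal K$ into itself. Brouwer's theorem provides a fixed point $\bar H$, at which
\begin{equation*}
\bar H-\alpha T=\mu I-\alpha\left(T_a+\mS(T_a)\right).
\end{equation*}
The matrix $T_a+\mS(T_a)$ is strictly lower triangular. By Lemma~\ref{lem:red}, every eigenvalue of the linear iteration either equals $1-\alpha\mu\in(0,1)$ or has modulus at most $\beta^t+2\alpha L<1$. All trajectories therefore converge linearly to $0$. On the other hand,
\begin{equation*}
v'\bar Hv\leq\mu+\alpha\|T\|-\alpha\kappa\delta^2\,v'\mS(Y)v+\alpha\tau_p\|T_a-T^0\|\leq-\Lambda_- .\qedhere
\end{equation*}
\end{proof}

\begin{cor}\textbf{(Convergence to a saddle seen by every node)}
\label{cor:saddle}
Let $\*W^t$ be nonsymmetric and $\vartheta\in(0,1)$. There are $c,C>0$, depending only on $\*W$, $t$ and $\vartheta$, with the following property. If $\alpha L\leq c$ and $p\geq e^{C/(\alpha L)}$, there are quadratics $f_i(x)=\frac12x'H_ix$ with $\|H_i\|\leq L$ and a unit vector $v$ such that
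\begin{equation*}
v'H_iv\leq-\vartheta L\quad\text{for every }i,
\end{equation*}
and NEAR-DGD$^t$ converges linearly to $0$ from every initial point.
\end{cor}

\begin{proof}
Take $\delta=(1-\vartheta)L/(4\sqrt n)$. Let $p_0$ be the least integer with $\frac2\pi\kappa\alpha\delta^2\log p_0\geq(1+\vartheta)L/2$. As $\alpha L\to0$, the number $\log p_0$ is of order $1/(\alpha L)$, and in dimension $p_0$ both $\Lambda_\pm/L$ tend to $(1+\vartheta)/2$. For small $\alpha L$ we thus have $\Lambda_++\sqrt n\,\delta\leq L$ and $\Lambda_--\sqrt n\,\delta\geq\vartheta L$. Theorem~\ref{thm:log} gives the claim for $p=p_0$. For larger $p$, append the block $LI$ to every $H_i$.
\end{proof}

The exponential dimension cannot be avoided on a fixed network. By part $i$) of Theorem~\ref{thm:log} with $\delta=L$, an attracting point with curvature $-\vartheta L$ requires $\log p\geq c'/(\alpha L)$ for some $c'>0$ when $\alpha L$ is small. We also note that the convergence in Corollary~\ref{cor:saddle} is asymptotic, and that the iterates may grow by a very large factor before they decay.

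Theorem~\ref{thm:log} also holds for DGD, $\*x_{k+1}=(\*W\otimes I_p)\*x_k-\alpha\nabla\*f(\*x_k)$, with $t=1$ and $g$ replaced by $\chi$. In~\eqref{eq:ric}, $G$ becomes $I+G$, which has the same skew part, and $EH_\perp$ becomes $H_\perp$. For part $i$) we then also require $\alpha L\|\*W^{-1}\|<1$, so that (F2) applies.

We conclude this section by combining the preceding results.

\begin{thm}\textbf{(Characterization)}
\label{thm:iff}
Fix $\*W$ satisfying Assumption~\ref{as:W} and $t\geq1$. The following are equivalent.
\begin{enumerate}
\item[$a$)] $\*W^t$ is symmetric.
\item[$b$)] For every regular problem and all sufficiently small $\alpha$, NEAR-DGD$^t$ converges from almost every initial point.
\item[$c$)] For every regular problem, every $\epsilon>0$ and all sufficiently small $\alpha$, almost every trajectory has an accumulation point $\*x$ with $\lambda_1(\bar H(\*x))\geq-\epsilon$.
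\item[$d$)] For every $\epsilon>0$ there is $c>0$ such that, for every regular problem in every dimension and $\alpha L\leq c$, only a null set of initial points leads to a limit $\*x^\infty$ with $\lambda_1(\bar H(\*x^\infty))<-\epsilon L$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:sym} shows that $a$) implies the other three statements. Suppose that $a$) fails. Theorem~\ref{thm:circle} then disproves $b$) and $c$).

For $d$), take the quadratics of Corollary~\ref{cor:saddle} with $\vartheta=1/2$ and $\alpha L$ arbitrarily small. Add $L\|x\|^4/(1+\|x\|^2)$ to each. The Hessian of this term lies between $0$ and $\frac52LI$ and vanishes at the origin. The new problem is regular with constant $4L$. The origin is still a fixed point with the same Jacobian, so it attracts a neighborhood. Hence $d$) fails for $\epsilon<1/8$.
\end{proof}

The theorem also concerns undirected networks. If one iteration applies several symmetric gossip matrices in turn, their product is usually nonsymmetric. Whenever this product satisfies Assumption~\ref{as:W}, our results apply to it with $t=1$. Applying the matrices first in one order and then in reverse gives a symmetric positive definite product, which restores the guarantees.

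\section{An Example on the Directed Ring}
\label{sec:ring}
In place of a numerical experiment, we give an example in closed form. It shows that on large networks, convergence to a saddle needs neither high dimension nor large transients. Let $(\*Wx)_j=\frac34x_j+\frac14x_{j-1}$, with indices modulo $n$. The proof uses a node-dependent quadratic form, as in the theory of Markov jump systems~\cite{costa}.

\begin{thm}\textbf{(Directed ring)}
\label{thm:ring}
There is an absolute constant $c>0$ such that, if $2\pi t/n\leq\alpha L\leq c$, there are quadratics $f_j(x)=\frac12x'H_jx$ on $\R^2$ with $\|H_j\|\leq L$ and $\lambda_1(\bar H)\leq-L/40$ for which every trajectory of NEAR-DGD$^t$ satisfies
\begin{equation*}
\|\*x_k\|^2\leq e^4\left(1-\alpha L/80\right)^k\|\*x_0\|^2 .
\end{equation*}
\end{thm}

\begin{proof}
Let $U(s)$ be the counterclockwise rotation by $s/2$, let $r(s)=\frac12\tanh(2\sin s)$, and define the $2\pi$-periodic matrices
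\begin{equation*}
Q(s)=U(s)\begin{pmatrix}e^{2\sin s}&0\\0&e^{-2\sin s}\end{pmatrix}U(s)',\qquad
K(s)=U(s)\begin{pmatrix}\cos s&r(s)\\r(s)&-\cos s\end{pmatrix}U(s)' .
\end{equation*}
Differentiation gives $dQ/ds=KQ+QK$. Since $|r(s)|\leq|\sin s|$, we have $\|K\|\leq1$. The entry $K_{22}=-\cos^2s+r(s)\sin s$ has mean at most $-\frac12+\frac1\pi$ over a period.

Choose a positive integer $\nu$ such that $\gamma:=\pi\nu t/(2n)$ lies in $[\alpha L/4,\alpha L/2]$. Put $s_j=2\pi\nu j/n$ and
\begin{equation*}
H_j=\frac\gamma\alpha\left(K(s_j)+\frac1{20}I\right).
\end{equation*}
Then $\|H_j\|\leq L$. The points $s_j$ have spacing at most $4\gamma$, so for small $c$,
\begin{equation*}
\bar H_{22}\leq\frac\gamma\alpha\left(-\frac12+\frac1\pi+\frac1{20}+O(\gamma)\right)\leq-\frac L{40}.
\end{equation*}

Let $V(\*x)=\sum_jx_j'Q(s_j)x_j$ and $S_j=I-\alpha H_j$. The iteration is $x_j^+=\mathbb E[S_{j-N}x_{j-N}]$, where $N$ is binomial with parameters $t$ and $1/4$. Jensen's inequality and a shift of indices give
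\begin{equation*}
V(\*x^+)\leq\sum_jx_j'S_j\,\mathbb E[Q(s_{j+N})]\,S_jx_j .
\end{equation*}
The increment $s_{j+N}-s_j$ has mean $\gamma$ and is at most $4\gamma$. Hence, with all matrices on the right evaluated at $s_j$,
\begin{equation*}
S_j\,\mathbb E[Q(s_{j+N})]\,S_j=Q+\gamma\left(\frac{dQ}{ds}-KQ-QK-\frac Q{10}\right)+O(\gamma^2)\preceq\left(1-\frac\gamma{20}\right)Q
\end{equation*}
for small $c$. The claim follows from $\gamma\geq\alpha L/4$ and $e^{-2}I\preceq Q\preceq e^2I$.
\end{proof}

For $t=1$, the scale $\alpha L\approx1/n$ is the correct one. In this case $\chi=2/\sin(\pi/n)\leq n$. If $p=2$ and $n\alpha L\leq1/6$, Theorem~\ref{thm:log} shows that, for almost every initial point, any limit satisfies $\lambda_1(\bar H(\*x^\infty))\geq-7n\alpha L^2$. On an undirected ring with symmetric positive definite weights, the saddle avoidance theorem of~\cite{iw} needs only $\alpha L<1$, for every $n$.

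\section{Conclusion}
\label{sec:conclusion}
Among consensus matrices satisfying Assumption~\ref{as:W}, symmetry of $\*W^t$ is the exact condition for the convergence and second order guarantees of NEAR-DGD$^t$ on regular problems. Without it, the method can cycle near strict saddles for arbitrarily small steplengths. When it does converge, the worst case negative curvature at its limit is asymptotically $\frac2\pi\kappa\alpha\delta^2\log p$ in the range covered by Theorem~\ref{thm:log}. More consensus rounds drive $\kappa$ to zero geometrically, but the dependence on the dimension disappears only when $\kappa=0$. These results concern exact gradients and fixed $\alpha$ and $t$, and they leave the guarantees for gradient tracking and noisy methods intact.

\end{document}
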